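# Power-Law Spectrum and Scaling Law of Finite-Width Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable models of neural scaling laws usually begin with data whose covariance spectrum is already a power law. We show that a recurrent layer of finite width creates one. Consider a network of $d$ neurons with a smooth nonlinearity such as $\tanh$, which reuses one Gaussian weight matrix at every step and reads tokens from a mixing source, such as coin flips or a Markov chain. In the ordered phase, and for arbitrarily long contexts, the $j$-th eigenvalue of the state covariance is $j^{-\beta+o(1)}$. The exponent $\beta>1$ is controlled by the entropy rate of the source and the contraction rate of the network, and tends to $1$ at the edge of chaos. For $\beta\le2$ the law holds for $j\le d^{1-\epsilon}$, and for $\beta>2$ it holds for $j\le d^{1/(\beta-1)-\epsilon}$. For $\beta\le 2$ we also prove matching bounds, with exponents as in $d^{-(\beta-1)}+n^{-(\beta-1)/\beta}$, for learning an infinitely wide teacher from $n$ samples. The main tool is a coupling of the finite network with $d$ independent neurons, simultaneously over all contexts. It holds for every stationary source.

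**Keywords.** recurrent neural network, random feature model, random matrix theory, scaling law

## 1 Introduction

The loss of a large neural network decays as a power of its size and of the amount of data. In the standard solvable models, these powers come from an assumed decay $j^{-\alpha}$ of the data or feature spectrum [1, 17]. Paquette, Xiao and Zhu [20] proved that a polynomial random feature layer passes such a decay from its input to its output, up to logarithms and at finite width. This explains how a power law persists, but leaves open where it comes from and what sets its exponent.

Experiments indicate that inheritance is not the only mechanism. Sequence models trained on random walks obey scaling laws although the data contain no power law [2]. The spectrum of responses in visual cortex is close to $1/j$ even for whitened stimuli [25]. We therefore ask: *can a finite network create a power-law spectrum, and a scaling law, from data that have neither?*

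We show that the simplest recurrent layer does so. Let $\mathbf h\in\mathbb R^d$ be the state of a random recurrent network after reading a long stream of tokens. Theorem 2.3 gives
$$\lambda_j\big(\mathbb E_{\mathbf x}[\mathbf h^{\otimes2}]\big)=j^{-\beta+o(1)},$$
for $j\le d^{1-\epsilon}$ when $\beta\le2$, and on a shorter polynomial range otherwise. For a Markov source of entropy rate $H$,
$$\beta=1+(1+o(1))\,\frac{1-\chi}{H}\qquad\text{as }\chi\uparrow1, \tag{1}$$
where $\chi$ is the mean-square contraction per step and $\chi=1$ is the edge of chaos. Theorem 2.4 gives the resulting scaling law in width and sample size.

**Related work.** The infinite-width limit of a random recurrent network is the recurrent kernel of Hermans and Schrauwen [11]. Yang [28] proved convergence to it with shared weights, for a fixed finite set of inputs. Dong, Ohana, Rafayelyan and Krzakala [8] obtained the entrywise rate $d^{-1/2}$ with weights redrawn at each step. Even with shared weights, an entrywise bound of that size would resolve eigenvalues, by Hilbert–Schmidt perturbation, only up to $j\approx d^{1/(2\beta-1)}$.

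Covariance spectra of noise-driven linear networks are studied in [12, 29], and a linear equivalence for nonlinear networks is derived by the cavity method in [5]. Morales and Muñoz [18] observed power-law spectra numerically in echo state networks near the edge of chaos. Tiňo and Hammer [26] related the fractal dimension of the states of contractive networks to the entropy of the input.

We use several known ideas: dual activations [6], the parameter $\chi$ [21], the description of composed kernels by branching processes [15], Gaussian conditioning [3, 4], and uniform concentration of a random layer on a low-dimensional subspace [10]. Reeves [23] couples iterations driven by a Gaussian matrix with Gaussian processes, in a spirit close to Section 4.4.

**Comparison with [20].** The passage from the kernel spectrum [16] to finite width in [20] rests on the independence of the neurons. Here every neuron depends on all the weights. Gaussian conditioning restores independence in at most $d$ directions, whereas the covariance averages over infinitely many contexts. We borrow from [20] the splitting of the spectrum into geometric blocks. The new step (Proposition 4.2) is a basis with three properties: it approximates the state at the optimal rate, the dynamics can reveal it in order, and $d$ neurons sample it accurately.

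**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $Z$ for a standard Gaussian. Eigenvalues are listed in non-increasing order. Constants in $\lesssim$ and $O(\cdot)$ may depend on the activation, the parameter $a$, the source and fixed exponents. They never depend on $d$ or on a running index.

## 2 Main results

A context is a sequence $\mathbf x=(x_1,x_2,\dots)\in[v]^{\mathbb N}$, where $v$ is fixed and $x_1$ is the latest token. The shift $\sigma$ deletes $x_1$. A *source* is a $\sigma$-invariant probability measure $\mu$. For a word $w$, let $[w]$ be the set of contexts beginning with $w$. For $0<s<1$, define
$$M_n(s)=\sum_{w\in[v]^n}\mu[w]^s,\qquad H_s=\limsup_{n\to\infty}\frac{\log M_n(s)}{n(1-s)}.$$
These Rényi rates satisfy $H\le H_s\le\log v$, where $H$ is the Shannon entropy rate.

**Definition 2.1.** A source is *mixing* if there are $\ell\ge0$ and $c_0\in(0,1]$ such that
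$$\mu\big([w]\cap\sigma^{-(n+\ell)}B\big)\ge c_0\,\mu[w]\,\mu(B)$$
for all $n$, all $w\in[v]^n$ and all Borel sets $B$.

This includes independent tokens, irreducible aperiodic finite Markov chains, and functions of such chains.

Let $\mathbf W\in\mathbb R^{d\times d}$ and $\mathbf U\in\mathbb R^{d\times v}$ have independent standard Gaussian entries. Fix $a\in(0,1)$ and a unit vector $\mathbf h_0$. Reading the token $b$ applies the map
$$\Phi_b(\mathbf h)=d^{-1/2}f\big(\sqrt a\,\mathbf W\mathbf h+\sqrt{1-a}\,\mathbf U\mathbf e_b\big),$$
with $f$ acting entrywise. The state after $\tau$ tokens and its second-moment matrix are
$$\mathbf h_\tau(\mathbf x)=\Phi_{x_1}\circ\dots\circ\Phi_{x_\tau}(\mathbf h_0),\qquad \mathbf K_\tau=\mathbb E_{\mathbf x\sim\mu}\big[\mathbf h_\tau(\mathbf x)^{\otimes2}\big].$$
Centering is a rank-one change, which shifts eigenvalue indices by at most one.

**Assumption 2.2.** The activation $f$ is smooth and not affine, and each derivative of order at least one is bounded. Moreover, $\mathbb Ef(Z)^2=1$, $\mathbb Ef'(Z)\ne0$, and
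$$\chi:=a\,\mathbb Ef'(Z)^2<1,\qquad a\,\mathbb E[Z^2f'(Z)^2]<1.$$

This assumption is in force throughout. Any $\tanh$ network with centered Gaussian weights takes this form after rescaling by its stationary variance. In that case $f'(y)^2$ decreases in $|y|$, so the second inequality follows from the first. The assumption then describes the whole ordered phase $\chi<1$.

Let $\hat f_p$ be the normalized Hermite coefficients of $f$, and put $F(t)=\sum_p\hat f_p^2t^p$. Then $F(t)=\mathbb Ef(Z)f(Z')$ when $Z,Z'$ have correlation $t$. In particular, $F(1)=1$ and $aF'(1)=\chi$. The recurrent kernel is the unique $[-1,1]$-valued solution of the contraction
$$k(\mathbf x,\mathbf x')=F\big(a\,k(\sigma\mathbf x,\sigma\mathbf x')+(1-a)\mathbf 1\{x_1=x_1'\}\big). \tag{2}$$
Let $\lambda_j$ be the eigenvalues of its integral operator on $L^2(\mu)$, and define
$$\beta=\sup\{\beta':\lambda_j=O(j^{-\beta'})\}.$$

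**Theorem 2.3 (Spectrum).** *Let $\mu$ be mixing with $H>0$. Then $1<\beta<\infty$. Put $\nu=\min\{1,1/(\beta-1)\}$ and let $\epsilon\in(0,\nu)$. There are $c_1,c_2,\delta>0$ such that, with probability $1-O(d^{-\delta})$, for all $\tau\ge\log^2d$ and all $1\le j\le d^{\nu-\epsilon}$,*
$$c_1j^{-\beta-\epsilon}\le\lambda_j(\mathbf K_\tau)\le c_2j^{-\beta+\epsilon}. \tag{3}$$
*More precisely, in the same range,*
$$(1-\epsilon)\lambda_{j+\lfloor\epsilon j\rfloor}\le\lambda_j(\mathbf K_\tau)\le(1+\epsilon)\lambda_{j-\lfloor\epsilon j\rfloor}. \tag{4}$$

For the scaling law, let the teacher $y$ be a centered Gaussian process with covariance $k$, independent of $\mathbf W,\mathbf U$. This is the output of an infinitely wide network with a random readout. We observe $n$ independent contexts from $\mu$, labeled by $y$ plus independent $N(0,1)$ noise. The *risk* of a predictor $\hat y$ is $\mathbb E(\hat y(\mathbf x)-y(\mathbf x))^2$, averaged over everything except $\mathbf W,\mathbf U$.

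**Theorem 2.4 (Scaling law).** *Let $\mu$ be mixing with $H>0$, let $\beta\le2$, and let $\epsilon\in(0,\beta-1)$. There is $\delta>0$ such that, with probability $1-O(d^{-\delta})$, for all $\tau\ge\log^2d$ and $n\ge d^\epsilon$, ridge regression on $\mathbf h_\tau$ with penalty $n^{\epsilon-1}$ has*
$$\mathrm{risk}\lesssim d^{-(\beta-1)+\epsilon}+n^{-(\beta-1)/\beta+\epsilon}.$$
*Conversely, for any $d$ features chosen independently of the teacher, every method of fitting a linear readout has*
$$\mathrm{risk}\gtrsim d^{-(\beta-1)-\epsilon}+n^{-(\beta-1)/\beta-\epsilon}.$$

Both theorems rest on the following coupling, which needs no mixing. Let $\phi$ be a feature map for $k$ with values in a Hilbert space $\mathcal H$. A concrete one is constructed in Section 4.1.

**Theorem 2.5 (Coupling).** *Let $\mu$ be any source and let $0<\gamma<\min\{1,\beta-1\}$. There is $\delta>0$ with the following property. For large $d$ there is a random linear map $Q:\mathcal H\to\mathbb R^d$ such that $\Pi=Q^*Q$ is a deterministic orthogonal projection and, with probability $1-O(d^{-\delta})$,*
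$$\mathbb E_{\mathbf x}\|(I-\Pi)\phi(\mathbf x)\|^2+\sup_{\tau\ge\log^2d}\mathbb E_{\mathbf x}|\mathbf h_\tau(\mathbf x)-Q\phi(\mathbf x)|^2\le d^{-\gamma}. \tag{5}$$

The left side of (5) is at least $\sum_{j>d}\lambda_j$. Hence the exponent $\beta-1$ is optimal in the setting of Theorem 2.4. The next result locates $\beta$.

**Proposition 2.6 (The exponent).** *For every source, $\beta>1$. There is $\kappa\in(0,1)$, depending only on $f$ and $a$, such that:*

1. *If $H>0$, then $\beta<\infty$ and $\log(1/\chi)\le(\beta-1)H_{1/\beta}\le\log(1/\kappa)$.*
2. *If $\mu$ is also mixing, then $\lambda_j=j^{-\beta+o(1)}$.*
3. *If $\mathbb Ef'(Z)^2>1$ and $a\uparrow1/\mathbb Ef'(Z)^2$, then $\log(1/\kappa)\le(1+o(1))(1-\chi)$.*

The proposition does not use the last inequality of Assumption 2.2. The condition $\mathbb Ef'(Z)^2>1$ holds for every odd $f$ as above, including $\tanh$.

### 2.1 Discussion

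**When is $\beta\le2$?** By part 1, this holds whenever $H\ge\log(1/\kappa)$. For a given network, it covers all sources of large enough entropy. For a given source with $H>0$, it covers $\tanh$ networks close enough to the edge of chaos.

**The edge of chaos.** For irreducible Markov chains, $H_s\to H$ as $s\uparrow1$ [22]. Parts 1 and 3 then give (1). Equivalently, $\beta-1\sim2/D$, where $D=2H/\log(1/\chi)$ is the entropy divided by the absolute value of the mean-field Lyapunov exponent. This has the form of the exponent $1+2/D$ that Stringer et al. [25] associate with $D$-dimensional stimuli.

**The input exponent is not inherited.** Take independent tokens with probabilities $p_b\propto b^{-\alpha}$, where $\alpha>1$. Their one-hot second-moment matrix has exponent $\alpha$. Part 1 gives $\sum_bp_b^{1/\beta}\le1/\kappa$ for every $v$. By Fatou's lemma, $\limsup_{v\to\infty}\beta<\alpha$. Thus recurrence strictly lowers the exponent, in contrast with the layer of [20].

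**Scope and limitations.** The weights are Gaussian and untrained, the vocabulary is fixed, and smoothness excludes ReLU. For $\beta>2$ we reach only $j\le d^{1/(\beta-1)-\epsilon}$ and prove no scaling law. In that regime the spectral mass beyond index $d$ is smaller than the $1/d$ sampling error of the leading directions in our coupling.

**Open questions.**

1. Does (3) hold up to $j=d^{1-\epsilon}$ when $\beta>2$?
2. What is the finite-width spectrum in the chaotic phase?
3. Does training $\mathbf W$ change the exponent?

## 3 Warm-up: infinite width

We prove Proposition 2.6. We identify a positive semidefinite kernel $A$ with its operator on $L^2(\mu)$, and write $\mathsf t_s(A)=\sum_j\lambda_j(A)^s$. Products and powers of kernels are pointwise. Multiplication by a positive semidefinite kernel preserves the order $\preceq$. By stationarity, the kernel $A\circ\sigma$, shifted in both arguments, has the same eigenvalues as $A$.

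Put $\delta_S(\mathbf x,\mathbf x')=\prod_{t\in S}\mathbf 1\{x_t=x_t'\}$ and
$$\Gamma=a\,k\circ\sigma+(1-a)\delta_{\{1\}}.$$
The last term has rank at most $v$, so $\lambda_{j+v}(\Gamma)\le a\lambda_j\le\lambda_j(\Gamma)$. It therefore suffices to study $\Gamma$, and $1/\beta=\inf\{s>0:\mathsf t_s(\Gamma)<\infty\}$.

Consider the following branching process. Each particle independently is *marked* and childless with probability $1-a$, or is unmarked and has $p$ children with probability $a\hat f_p^2$. Let $X_n$ be the size of generation $n$, and let $S$ be the set of generations containing a marked particle. We write $\mathbb P_z$ when $X_1=z$, and omit the subscript when $z=1$. The mean number of children is $\chi$, so the process dies out. Let $\pi_0>0$ and $\pi_1=a\hat f_1^2>0$ be the probabilities of having no child and one child.

Both $\Gamma$ and $\mathbb E\delta_S$ solve the contraction $A=(1-a)\delta_{\{1\}}+aF(A\circ\sigma)$, so they are equal. By the branching property,
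$$\Gamma^z=\mathbb E_z\delta_S,\qquad \Gamma=\mathbb E\big[\delta_{S\cap[n]}\,(\Gamma\circ\sigma^n)^{X_{n+1}}\big]. \tag{6}$$

**Lemma 3.1.** *For each integer $z\ge1$ there is $C_z$ such that $\lambda_j(\Gamma^z)\le C_z\lambda_j(\Gamma)$ for all $j$.*

*Proof.* The offspring law charges $0$, $1$ and some $p\ge2$. Hence $\mathbb P(X_{n+1}=z)>0$ for some $n$. The matrix inequality $\mathbf I_v\succeq v^{-1}\mathbf 1\mathbf 1^\top$ says that $\delta_{\{t\}}\succeq1/v$. Thus (6) gives $\Gamma\succeq v^{-n}\,\mathbb P(X_{n+1}=z)\,\Gamma^z\circ\sigma^n$. ∎

*Proof of Proposition 2.6.* Define
$$\kappa=\sup_{z\ge1}\ \liminf_{n\to\infty}\mathbb P_z(S\supset[n])^{1/n}.$$
Then $\kappa\le\chi$. Choose $p\ge2$ with $\hat f_p\ne0$. A population of size $p$ keeps its size if one particle has $p$ children and the others are marked. Hence $\kappa\ge a\hat f_p^2(1-a)^{p-1}>0$.

*Step 1: Bounds on $\beta$.* Write $\Gamma=\sum_{n\ge1}\Gamma_n$, where $\Gamma_n=\mathbb E[\delta_S;X_n\ge1,X_{n+1}=0]$. The kernel $\Gamma_n$ depends only on the first $n$ tokens, and its diagonal is at most $\chi^{n-1}$. By Lemma A.1,
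$$\mathsf t_s(\Gamma)\le\sum_n\chi^{s(n-1)}M_n(s).$$
In the other direction, $\Gamma^z\succeq\mathbb E_z[\delta_S;S\supset[n]]$. The right side is block diagonal over the cylinders $[w]$ of length $n$, and the blocks have traces $\mu[w]\,\mathbb P_z(S\supset[n])$. Lemmas 3.1 and A.1 give
$$C_z^s\,\mathsf t_s(\Gamma)\ge\mathbb P_z(S\supset[n])^sM_n(s).$$
So $\mathsf t_s(\Gamma)$ is finite if $(1-s)H_s<s\log(1/\chi)$, and infinite if $(1-s)H_s>s\log(1/\kappa)$. This shows that $\beta>1$, and that $\beta<\infty$ when $H>0$. The function $(1-s)H_s$ is convex, hence continuous on $(0,1)$. Letting $s\to1/\beta$ from each side proves part 1.

*Step 2: A lower bound for every $j$.* Define
$$\bar\Gamma_n=\mathbb E[\delta_{S\cap[n]};X_{n+1}=1],\qquad\tilde\Gamma_n=\mathbb E[\delta_{S\cap[n-1]}\,\pi_0^{X_n};X_n\ge1].$$
A generation of size $z\ge1$ has no children with probability $\pi_0^z$. It has exactly one child with probability at least $\pi_1\pi_0^z$. Using $\delta_{\{n\}}\succeq1/v$, we obtain
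$$\Gamma_n\preceq v\,\tilde\Gamma_n\delta_{\{n\}},\qquad\bar\Gamma_n\succeq(\pi_1/v)\,\tilde\Gamma_n.$$
The kernel $\tilde\Gamma_n\delta_{\{n\}}$ is a direct sum of $v$ compressions of $\tilde\Gamma_n$. Therefore
$$\mathsf t_s(\Gamma)\lesssim\sum_n\mathsf t_s(\bar\Gamma_n). \tag{7}$$

In (6), keep only the event that $X_{n+1}=\dots=X_{n+\ell+1}=1$. This gives $\Gamma\succeq\pi_1^\ell\,\bar\Gamma_n\cdot(\Gamma\circ\sigma^{n+\ell})$. By mixing, the joint law of $(x_1,\dots,x_n)$ and $\sigma^{n+\ell}\mathbf x$ dominates $c_0$ times the product law.

The eigenvalues of a kernel increase with the measure, since they are those of the second-moment operator of its feature map. Under the product law, the kernel above is a tensor product. With $c_*=c_0\pi_1^\ell\le1$, we get
$$\lambda_{ij}(\Gamma)\ge c_*\lambda_i(\bar\Gamma_n)\,\lambda_j(\Gamma)\qquad\text{for all }i,j,n. \tag{8}$$

Fix $\beta'>\beta$ and $1/\beta'<s'<s<1/\beta$. Suppose that $c_*\lambda_i(\bar\Gamma_n)\le i^{-\beta'}$ for all $i,n$. Since $\lambda_1(\bar\Gamma_n)\le\chi^n$, we would have
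$$\mathsf t_s(\bar\Gamma_n)\le\chi^{n(s-s')}\,\mathsf t_{s'}(\bar\Gamma_n)\lesssim\chi^{n(s-s')}.$$
Then (7) would give $\mathsf t_s(\Gamma)<\infty$, a contradiction. So $c_*\lambda_i(\bar\Gamma_n)>i^{-\beta'}$ for some $i$ and $n$, and necessarily $i\ge2$. Iterating (8) gives $\lambda_{i^m}(\Gamma)\ge i^{-m\beta'}\lambda_1(\Gamma)$ for all $m$. By monotonicity, $\lambda_j(\Gamma)\gtrsim j^{-\beta'}$, which proves part 2.

*Step 3: The edge of chaos.* Let $G(t)=1-a+aF(t)$ be the offspring generating function. It is strictly convex on $[0,1]$, so $G(a)>a$ whenever $\chi\le1$. Since the critical value of $a$ is below $1$, there is a constant $A$ such that $G(a)-a\ge2/A$ near it.

Define the positive operator $\mathcal L\varphi(z)=\mathbb E_z[\varphi(X_2);1\in S]$. For $\varphi_1(z)=z$ and $\varphi_2(z)=1-a^z$,
$$\mathcal L\varphi_1(z)=\chi z(1-a^{z-1}),\qquad\mathcal L\varphi_2(z)\le1-G(a)^z\le\varphi_2(z)-(G(a)-a)za^{z-1}.$$
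Thus $\varphi=\varphi_1-A\varphi_2$ satisfies $z-A\le\varphi(z)\le z$ and
$$\mathcal L\varphi(z)\ge\varphi(z)-(1-\chi)z+za^{z-1}.$$
Fix $\epsilon\in(0,1)$ and put $\kappa'=1-(1+\epsilon)(1-\chi)$. For $z\ge1$,
$$\mathcal L\varphi(z)-\kappa'\varphi(z)\ge za^{z-1}-(1-\chi)(2A-\epsilon z).$$
The right side is nonnegative for $z\ge2A/\epsilon$. It is also nonnegative for the finitely many smaller $z$ once $\chi$ is close to $1$. At $z=0$, both $\varphi$ and $\mathcal L\varphi$ vanish. So $\mathcal L\varphi\ge\kappa'\varphi$, and for $z>A$,
$$\mathbb E_z[X_{n+1};S\supset[n]]\ge\mathcal L^n\varphi(z)\ge\kappa'^n\varphi(z)>0.$$
The offspring variance is finite because $F''(1)=\mathbb Ef''(Z)^2$. Hence $\mathbb E_zX_{n+1}^2\lesssim\chi^n$. By Cauchy–Schwarz, $\kappa\ge\kappa'^2/\chi$. Therefore $\log(1/\kappa)\le(1+2\epsilon+o(1))(1-\chi)$, which proves part 3. ∎

## 4 Finite width: shared weights

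We now prove Theorem 2.5. We first describe one neuron of the infinite network. We then use $\mathbf W$ to build an approximate trajectory from $d$ independent copies of that neuron, and show that the true trajectory follows it.

### 4.1 The ideal neuron

Let $\Omega$ carry three independent families of standard Gaussians: $u=(u_b)_{b\in[v]}$ and two infinite sequences $\xi$ and $\zeta$. Put $\mathcal H=L^2(\Omega)$. Fix a linear isometry $J$ from $\mathcal H$ into the closed linear span of $\xi$. This isometry plays the role of $\mathbf W$. Define $\phi$ by
$$\phi(\mathbf x)=f(z(\mathbf x)),\qquad z(\mathbf x)=\sqrt a\,J\phi(\sigma\mathbf x)+\sqrt{1-a}\,u_{x_1}. \tag{9}$$
The right side acts on continuous maps from contexts to the unit sphere of $\mathcal H$. It contracts the uniform distance by $\sqrt\chi$, because
$$1-F(t)\le F'(1)(1-t)\qquad(-1\le t\le1). \tag{10}$$
So (9) has a unique such solution. Its Gram kernel solves (2) and hence equals $k$. The Gaussian field $z$ has covariance $\Gamma$ and unit variance.

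We view a function $A$ of $(\mathbf x,\omega)$ both as a map into $\mathcal H$ and as a random element of $L^2(\mu)$. We write
$$\|A\|_q=\big(\mathbb E_\omega\|A\|_{L^2(\mu)}^q\big)^{1/q}.$$
The next lemma says that the spectral tail is not carried by rare neurons.

**Lemma 4.1.** *Let $0<\gamma<\beta-1$. For every $m\ge1$ there is an orthogonal projection $P^{(m)}$ on $L^2(\mu)$, of rank at most $m$, such that $\|(I-P^{(m)})\phi\|_q\le C_qm^{-\gamma/2}$ for all $q\ge2$.*

*Proof.* Fix $\gamma'\in(\gamma,\beta-1)$, and let $R,n,m'$ be integers to be chosen. Let $E'$ be spanned by the constants and the top $m'$ eigenfunctions of each of $\Gamma,\dots,\Gamma^R$.

For $p\le R$, the kernel $\mathbb E[z(\mathbf x)^pz(\mathbf x')^p]$ is a polynomial of degree $p$ in $\Gamma$ with nonnegative coefficients. By Lemma 3.1,
$$\mathbb E\operatorname{dist}_{L^2(\mu)}(z^p,E')^2\lesssim m'^{-\gamma'}.$$
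By Lemma A.3 and Minkowski's inequality, this distance is $O(m'^{-\gamma'/2})$ in every $L^q(\Omega)$.

For each word $w$ of length $n$, fix $\mathbf x^w\in[w]$. For $\mathbf x\in[w]$, (6) gives
$$\mathbb E(z(\mathbf x)-z(\mathbf x^w))^2\le2\,\mathbb P(X_{n+1}>0)\le2\chi^n.$$
Taylor's formula at $z(\mathbf x^w)$ gives, on $[w]$,
$$\phi(\mathbf x)=\sum_{p<R}A_{w,p}\,z(\mathbf x)^p+O\big(|z(\mathbf x)-z(\mathbf x^w)|^R\big),\qquad|A_{w,p}|\lesssim(1+|z(\mathbf x^w)|)^R,$$
with coefficients that do not depend on $\mathbf x$. Let $P$ project onto $\bigoplus_w\mathbf 1_{[w]}E'$, which has dimension at most $v^n(Rm'+1)$. By Hölder's inequality,
$$\|(I-P)\phi\|_q\lesssim v^nm'^{-\gamma'/2}+\chi^{nR/2}.$$
Take $v^n\asymp m^\epsilon$, where $\epsilon>0$ satisfies $(1-\epsilon)\gamma'-2\epsilon\ge\gamma$. Fix $R$ so large that $\chi^{nR}\lesssim m^{-\gamma}$. Finally, take $m'\asymp m^{1-\epsilon}$ so that the rank is at most $m$. For bounded $m$, use $P^{(m)}=0$. ∎

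### 4.2 A causal basis

Fix $0<\gamma_1<\min\{1,\beta-1\}$ and define the geometric sequences
$$r_t=\chi^{t/4},\qquad m_t=r_t^{-2/\gamma_1}.$$

**Proposition 4.2.** *There are orthonormal $\psi_1,\psi_2,\dots\in\mathcal H$ and integers $0=N_0\le N_1\le\cdots$, with $N_t\lesssim m_t$, that have the following properties. Let $\Pi_t$ project onto $V_t=\operatorname{span}(\psi_l:l\le N_t)$. For $t\ge1$:*

1. *(Causality) For $l\le N_t$, the variable $\psi_l$ is a function of $u$, $\zeta$ and $J\psi_1,\dots,J\psi_{N_{t-1}}$.*
2. *(Approximation) The error $e_t:=\|(I-\Pi_t)\phi\|_2$ satisfies $e_t\lesssim\sqrt t\,r_t$.*
3. *(Leverage) For every $q\ge1$, $\big\|\sum_{l\le N_t}\psi_l^2\big\|_{L^q(\Omega)}\le C_qm_t$.*

*Proof.* Apply Lemma 4.1 with exponent $\gamma_1$. Let $P_t$ project onto the sum of the ranges of $P^{(m_1)},\dots,P^{(m_t)}$, and let $P_0=0$. The range $E_s$ of $P_s-P_{s-1}$ has dimension at most $m_s$. The random vector $D_s=(P_s-P_{s-1})\phi\in E_s$ satisfies $\|D_s\|_q\lesssim r_s$.

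We construct $V_t$ recursively from $V_0=\{0\}$. Let $\mathcal F_{t-1}$ be generated by $u$ and $JV_{t-1}$. For $1\le s\le t$, put
$$B_{s,t}=\frac{\sqrt{m_s}}{r_t}\,\mathbb E[D_s\mid\mathcal F_{t-1}]+\zeta_{s,t}. \tag{11}$$
Here $\zeta_{s,t}$ is a standard Gaussian vector in $E_s$, made from previously unused coordinates of $\zeta$. Let $V_t$ be spanned by $V_{t-1}$ and the coordinates of $B_{1,t},\dots,B_{t,t}$ in fixed orthonormal bases of the spaces $E_s$. Gram–Schmidt, in order of increasing $t$, produces the $\psi_l$. Property 1 holds by construction.

*Step 1: Approximation.* The variable $z(\mathbf x)$ is the sum of an $\mathcal F_{t-1}$-measurable Gaussian and a Gaussian independent of $\mathcal F_{t-1}$. The latter has variance $a\|(I-\Pi_{t-1})\phi(\sigma\mathbf x)\|^2$. By (10),
$$\big\|\phi(\mathbf x)-\mathbb E[\phi(\mathbf x)\mid\mathcal F_{t-1}]\big\|^2=1-F\big(1-a\|(I-\Pi_{t-1})\phi(\sigma\mathbf x)\|^2\big)\le\chi\|(I-\Pi_{t-1})\phi(\sigma\mathbf x)\|^2.$$
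The field
$$\sum_{s\le t}\frac{r_t}{\sqrt{m_s}}B_{s,t}=P_t\,\mathbb E[\phi\mid\mathcal F_{t-1}]+\sum_{s\le t}\frac{r_t}{\sqrt{m_s}}\zeta_{s,t}$$
takes values in $V_t$, and the last sum has norm at most $\sqrt t\,r_t$. Comparing this field with $\phi$ and using stationarity,
$$e_t\le\sqrt\chi\,e_{t-1}+\|(I-P_t)\phi\|_2+\sqrt t\,r_t\le\sqrt\chi\,e_{t-1}+C\sqrt t\,r_t.$$
Since $e_0=1$ and $\sqrt\chi<\chi^{1/4}$, property 2 follows.

*Step 2: Leverage.* Let $\mathbf B$ list the coordinates of all $B_{s,t'}$ with $s\le t'\le t$. The conditional expectations in (11) depend only on $(u,\xi)$, so they are independent of $\zeta$. Hence $\mathbb E\mathbf B\mathbf B^\top\succeq\mathbf I$. The coordinates of $\mathbf B$ therefore form a basis of $V_t$, and
$$\sum_{l\le N_t}\psi_l^2=\mathbf B^\top(\mathbb E\mathbf B\mathbf B^\top)^{-1}\mathbf B\le|\mathbf B|^2.$$
Since $r_s\ge r_{t'}$ for $s\le t'$, and $\gamma_1<1$,
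$$\big\||\mathbf B|^2\big\|_{L^q}\lesssim\sum_{s\le t'\le t}\frac{m_sr_s^2}{r_{t'}^2}=\sum_{s\le t'\le t}m_s^{1-\gamma_1}m_{t'}^{\gamma_1}\lesssim m_t.$$
This is property 3. Taking $q=1$ gives $N_t\lesssim m_t$. ∎

The noise in (11) keeps the basis well conditioned. It is drawn afresh at a smaller scale in each round, so it does not accumulate in the error.

### 4.3 Stability on explored subspaces

Let $\mathcal G$ be a sigma-field independent of $\mathbf W$, with respect to which $\mathbf U$ is measurable. A subspace of $\mathbb R^d$ is *explored* if it has an orthonormal basis $\mathbf q_1,\dots,\mathbf q_N$, with $N$ deterministic, in which each $\mathbf q_l$ is determined by $\mathcal G$ and $\mathbf W\mathbf q_1,\dots,\mathbf W\mathbf q_{l-1}$.

A vector determined by $\mathcal G$ and $\mathbf W\mathbf q_1,\dots,\mathbf W\mathbf q_N$ can be added by one Gram–Schmidt step. If it already lies in the subspace, we add any measurably chosen new direction. In particular, a trajectory can be added at a cost of one dimension per step.

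**Lemma 4.3.** *There are $\rho<1$, $\eta\in(0,1/4)$ and $c>0$ with the following property. Let $\mathcal V$ be explored, of dimension at most $d/\log^2d$, with $d$ large. With probability at least $1-e^{-cd}$, for all $b\in[v]$ and all $\mathbf h,\mathbf h'\in\mathcal V$ with norms in $[1-\eta,1+\eta]$,*
$$|\Phi_b(\mathbf h)-\Phi_b(\mathbf h')|\le\rho|\mathbf h-\mathbf h'|,\qquad\big||\Phi_b(\mathbf h)|-1\big|\le\rho\eta.$$

*Proof. Step 1: The expectation.* Let $\mathbf g$ be a standard Gaussian vector of any dimension, and put $\varphi(\theta)=f(\langle\mathbf g,\theta\rangle)$. Choose $L$ with
$$\max\{\mathbb Ef'(Z)^2,\mathbb EZ^2f'(Z)^2\}<L^2<1/a.$$
We claim that, for small $\eta$,
$$\|\varphi(\theta)-\varphi(\theta')\|_{L^2}\le L|\theta-\theta'|\qquad\text{when }|\theta|,|\theta'|\in[1-\eta,1+\eta]. \tag{12}$$
At a point of norm $r$, the derivative of $\varphi$ has squared operator norm at most $\max\{\mathbb Ef'(rZ)^2,\mathbb EZ^2f'(rZ)^2\}$. This is continuous in $r$. Integrating along the segment proves (12) when $|\theta-\theta'|\le\sqrt\eta$. Otherwise, normalize $\theta$ and $\theta'$ and apply (10). Normalization changes both distances by $O(\eta)=O(\sqrt\eta)|\theta-\theta'|$, so (12) holds again.

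*Step 2: Uniform concentration.* By Lemma A.4, $\mathbf G=[\mathbf W\mathbf q_1,\dots,\mathbf W\mathbf q_N,\mathbf U]$ has independent standard Gaussian entries. For $\mathbf h\in\mathcal V$,
$$\Phi_b(\mathbf h)=d^{-1/2}f(\mathbf G\theta),\qquad\theta=\big(\sqrt a\,(\langle\mathbf h,\mathbf q_l\rangle)_l,\ \sqrt{1-a}\,\mathbf e_b\big).$$
For $|\theta|,|\theta'|\le2$ and $|\mathbf e|=1$, the variables
$$f(\langle\mathbf g,\theta\rangle)\qquad\text{and}\qquad\langle\mathbf g,\mathbf e\rangle\int_0^1f'\big(\langle\mathbf g,s\theta+(1-s)\theta'\rangle\big)\,ds$$
are uniformly sub-Gaussian. Fix $\eta'>0$. By Bernstein's inequality, the average of the square of either one over the rows of $\mathbf G$ is within $\eta'$ of its mean, except with probability $2e^{-c'd}$.

A $d^{-3}$-net of the parameters has $e^{O((N+v)\log d)}=e^{o(d)}$ points. Except with exponentially small probability, all rows have norm at most $\sqrt d$. The squares and their means are then $O(d^{3/2})$-Lipschitz in the parameters. So all the averages are simultaneously within $2\eta'$ of their means.

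When $\mathbf e$ is the direction of $\theta-\theta'$, the second variable is the difference quotient of $\varphi$. Since $|\theta-\theta'|=\sqrt a|\mathbf h-\mathbf h'|$, the contraction factor is at most $\sqrt{a(L^2+2\eta')}$. Comparing $\mathbf h$ with $\mathbf h/|\mathbf h|$ in (12) also shows that $\|\varphi(\theta)\|_{L^2}$ is within $L\sqrt a\,\eta$ of $1$. Choose $\rho\in(L\sqrt a,1)$, and then choose $\eta'$ small. ∎

Put $\tau_0=\lceil\log^2d\rceil$. The next lemma reduces all longer contexts to this length.

**Lemma 4.4.** *With probability $1-O(e^{-cd})$, for all $\mathbf x$ and all $\tau\ge\tau_0$,*
$$|\mathbf h_\tau(\mathbf x)-\mathbf h_{\tau_0}(\mathbf x)|\le1/d\qquad\text{and}\qquad|\mathbf h_\tau(\mathbf x)|\le2.$$

*Proof.* Choose $n=O(\log d)$ with $\rho^n\le1/d$. For $w\in[v]^n$, write $\Phi_w=\Phi_{w_1}\circ\dots\circ\Phi_{w_n}$. Except with probability $e^{-d/2}$, we have $\|\mathbf W\|\le3\sqrt d$. Then $\|D\Phi_b\|\lesssim1$ and $\|D^2\Phi_b\|\lesssim\sqrt d$ everywhere. Hence $\|D^2\Phi_w\|\le d^C$ for a constant $C$. Put $r=d^{-C-1}$.

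Let $\mathbf h=\mathbf h_{\tau_0}(\mathbf x)$. Explore the trajectory leading to $\mathbf h$, and then the trajectories from $\mathbf h$ and $\mathbf h+r\mathbf e_i$ under $w$. There are $d\,v^{\tau_0+n}=e^{o(d)}$ choices, so Lemma 4.3 applies to all of them. It gives $|\mathbf h|\le1+\eta$ and
$$|\Phi_w(\mathbf h+r\mathbf e_i)-\Phi_w(\mathbf h)|\le r/d.$$
Thus each column of $D\Phi_w(\mathbf h)$ has norm at most $2/d$. It follows that $\Phi_w$ is $\tfrac12$-Lipschitz on the ball of radius $r$ about $\mathbf h$.

Another union bound over pairs of trajectories gives
$$|\mathbf h_{\tau_0+j}(\mathbf x)-\mathbf h_{\tau_0}(\mathbf x)|\le3\rho^{\tau_0}\le r/2\qquad(0\le j\le n).$$
We conclude by induction on $\tau$ that $|\mathbf h_\tau-\mathbf h_{\tau_0}|\le r$ everywhere. Indeed, for $\tau>\tau_0+n$ and $w=(x_1,\dots,x_n)$, the state $\mathbf h_\tau(\mathbf x)=\Phi_w(\mathbf h_{\tau-n}(\sigma^n\mathbf x))$ lies within $r/2$ of $\mathbf h_{\tau_0+n}(\mathbf x)$. ∎

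### 4.4 The coupling

*Proof of Theorem 2.5.* Apply Proposition 4.2 with $\gamma<\gamma_1<\min\{1,\beta-1\}$. Choose $\delta>0$ such that
$$(1-2\delta)\gamma_1-\delta>\gamma. \tag{13}$$
Let $t_*$ be the largest $t$ with $m_t\le d^{1-2\delta}$. Then $t_*=O(\log d)$. Put
$$N=N_{t_*},\qquad\Pi=\Pi_{t_*},\qquad r_*=\sqrt{t_*}\,r_{t_*}\lesssim\sqrt{\log d}\ d^{-(1-2\delta)\gamma_1/2}.$$

*Step 1: Independent neurons from $\mathbf W$.* Let $u^{(i)}$ be row $i$ of $\mathbf U$. Let $\zeta^{(1)},\dots,\zeta^{(d)}$ be independent copies of $\zeta$, independent of the weights. Let $\mathcal G$ be generated by these variables.

We construct orthonormal vectors $\mathbf q_1,\dots,\mathbf q_N$ in blocks. Suppose that those with index at most $N_{t-1}$ are known. For $N_{t-1}<l\le N_t$, causality allows us to define
$$Y_{il}=d^{-1/2}\,\psi_l\big(u^{(i)},\zeta^{(i)},(\mathbf W\mathbf q_1)_i,\dots,(\mathbf W\mathbf q_{N_{t-1}})_i\big).$$
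Call this block of columns $\mathbf Y_t$. Project it onto the orthogonal complement of the earlier vectors $\mathbf q_l$, obtaining $\mathbf Y_t'$. The new vectors are the columns of
$$\mathbf Q_t=\mathbf Y_t'(\mathbf Y_t'^\top\mathbf Y_t')^{-1/2}.$$
If the inverse does not exist, use any measurable orthonormal extension.

The span of the $\mathbf q_l$ is explored. By Lemma A.4, the variables
$$\omega_i=\big(u^{(i)},\zeta^{(i)},((\mathbf W\mathbf q_l)_i)_{l\le N}\big),\qquad i\in[d],$$
are independent copies of $(u,\zeta,(J\psi_l)_{l\le N})$. Moreover, $Y_{il}=d^{-1/2}\psi_l(\omega_i)$. Define
$$Q=\sum_{l\le N}\mathbf q_l\langle\psi_l,\cdot\rangle,\qquad\bar{\mathbf h}(\mathbf x)=Q\phi(\mathbf x),\qquad\theta(\mathbf x)=\big(\langle\psi_l,\phi(\mathbf x)\rangle\big)_{l\le N}.$$
Then $Q^*Q=\Pi$ and $\|(I-\Pi)\phi\|_2\lesssim r_*$.

*Step 2: Orthogonalization has a small effect.* Let $\mathbf Y_{\le t}=[\mathbf Y_1,\dots,\mathbf Y_t]$ and $\mathbf Y=\mathbf Y_{\le t_*}$. Put $\varepsilon_t=(m_td^{\delta-1})^{1/2}\le d^{-\delta/2}$. The rows of $\sqrt d\,\mathbf Y_{\le t}$ are independent and have identity second moment.

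Replace a row by zero if its squared norm exceeds $m_td^{\delta/2}$. By the leverage bound with large $q$, no row is changed with probability $1-O(d^{-10})$, and the second moment changes by $O(d^{-10})$. Apply Lemma A.2 to the truncated rows, with relative error $\varepsilon_t/2$. It fails with probability at most $2d\exp(-cd^{\delta/2})$. Thus, with probability $1-O(d^{-9})$,
$$\|\mathbf Y_{\le t}^\top\mathbf Y_{\le t}-\mathbf I\|\le\varepsilon_t\qquad\text{for all }t\le t_*.$$

On this event, $\mathbf Y_{\le t-1}$ spans the same space as the earlier vectors $\mathbf q_l$. Therefore
$$\|\mathbf Y_t-\mathbf Y_t'\|\le\varepsilon_t/\sqrt{1-\varepsilon_t}\le2\varepsilon_t.$$
The singular values of $\mathbf Y_t'$ are then within $3\varepsilon_t$ of $1$, so $\|\mathbf Y_t-\mathbf Q_t\|\le5\varepsilon_t$. Block $t$ of $\theta$ has $L^2(\mu)$ norm at most $e_{t-1}$. Since $\gamma_1<1$, the sequence $\varepsilon_tr_t$ increases geometrically. Hence
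$$\|\mathbf Y\theta-\bar{\mathbf h}\|_{L^2(\mu)}\le5\sum_{t\le t_*}\varepsilon_te_{t-1}\lesssim\varepsilon_{t_*}r_*\le r_*. \tag{14}$$

*Step 3: The field $\bar{\mathbf h}$ nearly solves the recursion.* Entry $i$ of $\mathbf W\bar{\mathbf h}(\sigma\mathbf x)$ is exactly the value of $J\Pi\phi(\sigma\mathbf x)$ at $\omega_i$. So entry $i$ of $\sqrt d\,\big(\Phi_{x_1}(\bar{\mathbf h}(\sigma\mathbf x))-\mathbf Y\theta(\mathbf x)\big)$ is the value at $\omega_i$ of
$$f\big(\sqrt a\,J\Pi\phi(\sigma\mathbf x)+\sqrt{1-a}\,u_{x_1}\big)-\Pi\phi(\mathbf x).$$
By (9), this field has $\|\cdot\|_2$ norm at most $(\|f'\|_\infty+1)e_{t_*}$. Also, $0\le1-|\bar{\mathbf h}(\mathbf x)|\le\|(I-\Pi)\phi(\mathbf x)\|$. Define the defect
$$\Delta(\mathbf x)=\big|\bar{\mathbf h}(\mathbf x)-\Phi_{x_1}(\bar{\mathbf h}(\sigma\mathbf x))\big|+1-|\bar{\mathbf h}(\mathbf x)|.$$
Markov's inequality and (14) give, with probability $1-O(d^{-\delta})$,
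$$\|\Delta\|_{L^2(\mu)}\lesssim d^{\delta/2}r_*. \tag{15}$$

*Step 4: The true state follows $\bar{\mathbf h}$.* For each word of length $\tau_0$, add its true trajectory to the span of $\mathbf q_1,\dots,\mathbf q_N$. The result is explored, has dimension at most $d/\log^2d$, and contains every value of $\bar{\mathbf h}$. Since $v^{\tau_0}=e^{o(d)}$, Lemma 4.3 holds on all these subspaces except with exponentially small probability.

Suppose that $\Delta(\sigma^j\mathbf x)\le\eta$ for $0\le j\le\tau_0$. The distances $\ell_j=|\mathbf h_{\tau_0-j}(\sigma^j\mathbf x)-\bar{\mathbf h}(\sigma^j\mathbf x)|$ then satisfy
$$\ell_j\le\rho\,\ell_{j+1}+\Delta(\sigma^j\mathbf x),\qquad\ell_{\tau_0}\le2.$$
For any other $\mathbf x$, we still have $\ell_0\le3$, while some $\Delta(\sigma^j\mathbf x)$ exceeds $\eta$. In both cases,
$$|\mathbf h_{\tau_0}(\mathbf x)-\bar{\mathbf h}(\mathbf x)|\le2\rho^{\tau_0}+\frac3\eta\sum_{j=0}^{\tau_0}\Delta(\sigma^j\mathbf x).$$
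Stationarity, (15) and Lemma 4.4 now give
$$\sup_{\tau\ge\tau_0}\|\mathbf h_\tau-\bar{\mathbf h}\|_{L^2(\mu)}\lesssim\tau_0\,d^{\delta/2}r_*+1/d.$$
By (13), this bound and $r_*$ are both $o(d^{-\gamma/2})$. This proves (5). ∎

## 5 Proof of Theorem 2.3

Proposition 2.6 gives $1<\beta<\infty$. Since $\nu(\beta-1)=\min\{1,\beta-1\}$, we can choose $\beta'>\beta$ and $\gamma$ with
$$(\nu-\epsilon)(\beta'-1)<\gamma<\min\{1,\beta-1\}.$$
Work on the event (5). Define two operators from $L^2(\mu)$ to $\mathbb R^d\oplus\mathcal H$ by
$$\mathsf Ag=\int g\cdot(\mathbf h_\tau,0)\,d\mu,\qquad\mathsf Bg=\int g\cdot\big(Q\phi,(I-\Pi)\phi\big)\,d\mu.$$
The squared singular values of $\mathsf A$ are $\lambda_j(\mathbf K_\tau)$. Those of $\mathsf B$ are $\lambda_j$, because $(Q,I-\Pi)$ is an isometry. By (5), $\|\mathsf A-\mathsf B\|_{HS}^2\le d^{-\gamma}$.

Put $i=\lfloor\epsilon j\rfloor$. The $(i+1)$-th singular value of $\mathsf A-\mathsf B$ is at most $E_j=(\epsilon jd^\gamma)^{-1/2}$. Weyl's inequality gives
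$$\sqrt{\lambda_{j+i}}-E_j\le\sqrt{\lambda_j(\mathbf K_\tau)}\le\sqrt{\lambda_{j-i}}+E_j.$$
By Proposition 2.6, $\lambda_{2j}\gtrsim j^{-\beta'}$. Therefore $E_j^2/\lambda_{2j}\lesssim d^{-\gamma}j^{\beta'-1}$, which tends to zero uniformly for $j\le d^{\nu-\epsilon}$. This proves (4). Since $\lambda_j=j^{-\beta+o(1)}$, (3) follows. ∎

## 6 The scaling law

*Proof of Theorem 2.4. Step 1: Upper bound.* Work on the event (5) with $\gamma=\beta-1-\epsilon$, and on the event of Lemma 4.4. Write $\mathbf h=\mathbf h_\tau$ and $\mathbf K=\mathbf K_\tau$.

Realize the teacher as $y(\mathbf x)=\Xi(\phi(\mathbf x))$, where $\Xi$ is an independent isonormal Gaussian process on $\mathcal H$. Then
$$y(\mathbf x)=\langle\mathbf c_*,\mathbf h(\mathbf x)\rangle+R(\mathbf x),\qquad R(\mathbf x)=\Xi\big(\phi(\mathbf x)-Q^*\mathbf h(\mathbf x)\big),$$
where $\mathbf c_*$ is centered Gaussian with covariance $QQ^*\preceq\mathbf I$. By (5), $\mathbb ER(\mathbf x)^2\le d^{-\gamma}$. For each fixed $\mathbf x$, the variance of $R(\mathbf x)$ is at most $9$.

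Let $\mathbf h_i$, $R_i$ and $Z_i$ be the state, residual and label noise of sample $i$. Put
$$\lambda=n^{\epsilon-1},\qquad\hat{\mathbf K}=\frac1n\sum_i\mathbf h_i^{\otimes2},\qquad\mathbf M=(\hat{\mathbf K}+\lambda)^{-1}.$$
The ridge estimator satisfies
$$\hat{\mathbf c}-\mathbf c_*=-\lambda\mathbf M\mathbf c_*+\frac1n\mathbf M\sum_iZ_i\mathbf h_i+\frac1n\mathbf M\sum_iR_i\mathbf h_i.$$
Multiply by $\mathbf K^{1/2}$ and condition on the training contexts. The expected squared norms of the three terms are at most
$$\lambda\operatorname{tr}(\mathbf K\mathbf M),\qquad\frac1n\operatorname{tr}(\mathbf K\mathbf M),\qquad\|\mathbf K^{1/2}\mathbf M\mathbf K^{1/2}\|\cdot\frac1n\sum_i\mathbb E_\Xi R_i^2.$$
Each of these is always $O(1/\lambda)$.

The matrices $(\mathbf K+\lambda)^{-1/2}(\mathbf h_i^{\otimes2}+\lambda)(\mathbf K+\lambda)^{-1/2}$ have mean $\mathbf I$ and norm at most $5/\lambda$. By Lemma A.2, $\mathbf M\preceq2(\mathbf K+\lambda)^{-1}$ except with probability $2de^{-n^\epsilon/60}$. Since $d\le n^{1/\epsilon}$, the exceptional event contributes $O(1/n)$. Thus, for every integer $m\ge1$,
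$$\mathrm{risk}\lesssim\lambda\operatorname{tr}\big(\mathbf K(\mathbf K+\lambda)^{-1}\big)+d^{-\gamma}+\frac1n\lesssim\lambda m+\sum_{j>m}\lambda_j(\mathbf K)+d^{-\gamma}.$$
By (5) and best rank-$m$ approximation, $\sum_{j>m}\lambda_j(\mathbf K)\le2\sum_{j>m}\lambda_j+2d^{-\gamma}$. Taking $m=\lceil n^{1/\beta}\rceil$ proves the upper bound.

*Step 2: Lower bound.* The mean squared distance from $y$ to any independent subspace of dimension $d$ is at least
$$\sum_{j>d}\lambda_j\ge d\,\lambda_{2d}\gtrsim d^{1-\beta-\epsilon}.$$
For the sample size we use the bound of Opper and Vivarelli [19], which has a short proof. Expand $y=\sum_jy_j\varphi_j$ in orthonormal eigenfunctions of $k$, so that the $y_j\sim N(0,\lambda_j)$ are independent. Even if all other coefficients are revealed, the posterior variance of $y_j$ is $\big(\lambda_j^{-1}+\sum_i\varphi_j(\mathbf x^{(i)})^2\big)^{-1}$. By Jensen's inequality, its mean is at least $\lambda_j/(1+n\lambda_j)$. Summing over $j\le n^{1/(\beta+\epsilon)}$ gives
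$$\mathrm{risk}\gtrsim n^{-1+1/(\beta+\epsilon)}\ge n^{-(\beta-1)/\beta-\epsilon}.$$
The two lower bounds together complete the proof. ∎

## References

[1] Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. *PNAS* 121 (2024).

[2] M. Barkeshli, A. Alfarano, A. Gromov. On the origin of neural scaling laws: from random graphs to natural language. arXiv:2601.10684.

[3] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57 (2011).

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325 (2014).

[5] D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.

[6] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS* (2016).

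[7] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[8] J. Dong, R. Ohana, M. Rafayelyan, F. Krzakala. Reservoir computing meets recurrent kernels and structured transforms. *NeurIPS* (2020).

[9] S. Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. *Funct. Anal. Appl.* 1 (1967).

[10] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT* (2018).

[11] M. Hermans, B. Schrauwen. Recurrent kernel machines: computing with infinite echo state networks. *Neural Comput.* 24 (2012).

[12] Y. Hu, H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18 (2022).

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

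[15] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117 (2022).

[16] A. Wortsman, B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.

[17] A. Maloney, D. A. Roberts, J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859.

[18] G. B. Morales, M. A. Muñoz. Optimal input representation in neural systems at the edge of chaos. *Biology* 10 (2021).

[19] M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NeurIPS* (1998).

[20] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.

[21] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS* (2016).

[22] Z. Rached, F. Alajaji, L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory* 47 (2001).

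[23] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. Preprint, 2025.

[24] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory* 67 (2021).

[25] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, K. D. Harris. High-dimensional geometry of population responses in visual cortex. *Nature* 571 (2019).

[26] P. Tiňo, B. Hammer. Architectural bias in recurrent neural networks: fractal analysis. *Neural Comput.* 15 (2003).

[27] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[28] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS* (2019).

[29] J. A. Zavatone-Veth. Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944.

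## Appendix A. Auxiliary lemmas

Weyl's inequalities can be found in [7]. The scalar Bernstein inequality and the norm bound for a Gaussian matrix can be found in [14].

**Lemma A.1.** *For $0<s\le1$, positive semidefinite trace-class operators, and any orthonormal basis $(e_i)$,*
$$\mathsf t_s\Big(\sum_nA_n\Big)\le\sum_n\mathsf t_s(A_n),\qquad(\operatorname{tr}A)^s\le\mathsf t_s(A)\le\sum_i\langle e_i,Ae_i\rangle^s.$$

The first inequality is Rotfel'd's [9]. The other two follow from the subadditivity and concavity of $t^s$.

**Lemma A.2** (Matrix Chernoff bound [27, Corollary 5.2]). *Let $\mathbf A_i$ be independent positive semidefinite $N\times N$ matrices with $\|\mathbf A_i\|\le R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\sum_i\mathbb E\mathbf A_i$. For $0<\varepsilon\le1$, the spectrum of $\sum_i\mathbf A_i$ lies in $[(1-\varepsilon)\mu_-,(1+\varepsilon)\mu_+]$ with probability at least $1-2N\exp(-\varepsilon^2\mu_-/(3R))$.*

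**Lemma A.3** (Hypercontractivity [13, Chapter 5]). *If $A$ is an $L^2$ limit of polynomials of degree at most $p$ in jointly Gaussian variables, then $\|A\|_{L^q}\le(q-1)^{p/2}\|A\|_{L^2}$ for $q\ge2$.*

**Lemma A.4** (Gaussian conditioning [3, 4, 24]). *If $\mathbf q_1,\dots,\mathbf q_N$ is the basis of an explored subspace, then $\mathbf W\mathbf q_1,\dots,\mathbf W\mathbf q_N$ are independent standard Gaussian vectors, independent of $\mathcal G$.*

*Proof.* We show by induction that, given $\mathcal G$ and the first $l-1$ images, the restriction of $\mathbf W$ to $\operatorname{span}(\mathbf q_1,\dots,\mathbf q_{l-1})^\perp$ is standard Gaussian. This holds for $l=1$. Under the conditioning, $\mathbf q_l$ is a fixed unit vector in that space. Its image is therefore standard Gaussian, and is independent of the restriction to the remaining directions. This proves both the induction step and the lemma. ∎
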